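# When can graph neural networks stay feasible without a projection?

Claude

*Autonomous unpublished manuscript*

## Abstract

Message-passing graph neural networks (MPNNs) for convex optimization usually owe their feasibility guarantees to external linear algebra. For example, Qian and Morris start from a feasible point and project each predicted step onto the null space of the constraint matrix. We ask when message passing can provide the guarantee by itself, and show that the answer is governed by *peeling*, the repeated removal of constraints that own a private variable. First, an $L$-layer MPNN that is always feasible cannot move any variable of a constraint surviving $L$ rounds of peeling. Secondly, on sparse, well-scaled instances this is the only obstruction: an always-feasible MPNN of size-independent depth optimizes all remaining variables. Finally, random equality-constrained problems undergo a sharp transition at the 2-core threshold. Below it, constant depth yields exactly feasible, near-optimal solutions. Above it, throughout the full-rank regime, logarithmic depth is necessary, even with node identifiers and a polynomially wide global node.

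## 1 Introduction

MPNNs are popular proxies for solvers of linear programs (LPs) and linearly constrained quadratic programs (LCQPs). They can approximate optimal solutions of instances of a fixed size (Chen et al., 2023; 2024), but approximate solutions generally violate the constraints. Qian and Morris (2025) resolve this by giving the network a feasible point $x^0$ and returning
$$x^0+\lambda\,\Pi_A d. \tag{1}$$
Here, $d$ is the prediction, $\Pi_A$ is the orthogonal projection onto $\ker A$, and $\lambda\le 1$ is the largest step that preserves nonnegativity.

However, $\Pi_A$ comes from a singular value decomposition, so this step gives up the sparsity and locality of the network. One may hope that a sufficiently expressive MPNN can do without it. Feasibility alone is no obstacle, since the network may return $x^0$. The question is how much an MPNN can optimize while remaining feasible.

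**Present work** We characterize this exactly for sparse, well-scaled instances. Our contributions are the following.

1. An always-feasible MPNN freezes the *core* of the constraint matrix, regardless of its width and update functions. Moving the core under a tolerance $\tau$ takes $\Omega(\log(1/\tau))$ layers (Theorem 1).
2. The obstruction persists for almost all coefficients on a fixed, locally tree-like sparsity pattern, even with identifiers and a global node (Theorem 2).
3. Everything outside the core can be optimized at size-independent depth, with exact feasibility and coefficients of arbitrary sign (Theorem 3). If $A$ is well conditioned, a single step of the form (1) removes the obstruction (Corollary 4).
4. On random instances, the required depth jumps from $O(1)$ to $\Omega(\log n)$ at an explicit constraint density (Theorem 5).

### 1.1 Related work

**Machine learning for constrained optimization** Besides (1), feasibility has been enforced by equality completion (Donti et al., 2021), by Dykstra projections followed by one ratio test per connected component (Rashwan et al., 2025), and, for semidefinite programs, by an eigenvalue shift (Chen et al., 2026). These works construct feasibility layers. We are not aware of an earlier characterization of when MPNNs need one.

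**MPNNs and local algorithms** Limits of distributed algorithms carry over to MPNNs (Sato et al., 2019; Loukas, 2020). Local algorithms and shallow MPNNs approximate packing and covering LPs (Kuhn et al., 2006; Li et al., 2024), where nonnegative coefficients allow feasibility to be restored by scaling. Max-min LPs admit no local approximation scheme (Floréen et al., 2008). Closest to our question, Wu et al. (2022) observe that a distributed method composed of feasible neighborhood updates needs the neighborhoods' null spaces to span $\ker A$. We assume nothing about the form of the updates, constrain only the final output, and prove a size-independent converse.

**Peeling** Removing column singletons is a classical presolve step (Andersen and Andersen, 1995). For random equations over $\mathbb F_2$, back-substitution along the peeling order yields sparse null vectors, and the 2-core causes solutions to cluster (Achlioptas and Molloy, 2015; Ibrahimi et al., 2015). Yung (2024) shows that certain sequential local algorithms fail beyond this threshold. We borrow the back-substitution idea. Our feasible regions are convex and do not cluster, so our lower bounds need a different argument. It uses graph covers (Angluin, 1980) and dimension counting for real-valued messages (Abelson, 1980).

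### 1.2 Background

**LCQPs** An instance $I=(Q,A,b,c)$ asks to minimize $\mathrm{obj}(x)=\frac12x^\top Qx+c^\top x$ over
$$F=\{x\in\mathbb R^n: Ax=b,\ x\ge0\}.$$
Here, $Q$ is symmetric and $A\in\mathbb R^{m\times n}$ has no zero row. The optimal value is $\mathrm{opt}$. An *input* is an instance together with a point $x^0\in F$. Whenever we vary $A$, we keep $x^0$ and set $b=Ax^0$.

**Notation** The letters $i,j$ denote constraints and $u,v$ denote variables. The graph $G(I)$ has an edge $\{i,v\}$ labeled $A_{iv}$ and an edge $\{u,v\}$ labeled $Q_{uv}$ whenever that entry is nonzero. The node features are $b_i$ and $(c_v,Q_{vv},x^0_v)$. We write $N(\cdot)$ for neighborhoods along constraint-variable edges.

Two variables are at distance one if they share a constraint or a $Q$-edge. The set $B_r(U)$ consists of the variables within distance $r$ of $U$. For matrices, $\|\cdot\|_\infty$ is the maximum absolute row sum. We put
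$$\Gamma(A)=1+\|A\|_\infty\Big/\min_{A_{iv}\neq0}|A_{iv}|.$$

**MPNNs** As in Qian and Morris (2025), a layer first updates each constraint from its variables. It then updates each variable from the new constraint states and the old states of its $Q$-neighbors. After $L\ge1$ layers, each variable outputs a number $f_v$. We work in real arithmetic. By default, there is no global node, and the message, aggregation, and update functions are arbitrary but shared among nodes of the same type.

Consequently, $c_u$ affects only outputs in $B_L(u)$. Row $i$ and $b_i$ affect only outputs in
$$W_L(i)=B_{L-1}(N(i)).$$
We call $i$ *$L$-tree-like* if $W_L(i)\cup N(W_L(i))$ induces a tree in $G(I)$. An MPNN is *feasibility-preserving* if $f\in F$ on every input. This is the guarantee that (1) provides.

## 2 MPNNs that stay feasible on their own

We first define the core and show that feasibility freezes it. We then construct an MPNN that optimizes the rest. All proofs are in the appendix.

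**Peeling the constraints** Let $C_0=[m]$. For $i\in C_{s-1}$, consider the variables of $i$ that occur in no other constraint of $C_{s-1}$. If there are any, we call them the *pivots* $P(i)$ and say that $i$ has *level* $s$. The remaining constraints form $C_s$. The *core* is $C_\infty=\bigcap_sC_s$. For $t\le\infty$, define
$$V_t=N(C_t),\qquad F_t=\{x\in F: x_v=x^0_v\text{ for all }v\in V_t\},\qquad \mathrm{opt}_t=\inf_{F_t}\mathrm{obj}.$$

**Feasibility freezes the core** The first result shows that each layer buys at most one round of peeling.

**Theorem 1.** *Let $f$ be an $L$-layer MPNN with $\|Af-b\|_\infty\le\tau$ on every input. Then, on every input,*
$$|f_v-x^0_v|\le \tau\,\Gamma(A)^L/|A_{iv}|\qquad\text{for all } i\in C_L,\ v\in N(i).$$
*In particular, a feasibility-preserving MPNN always outputs a point of $F_L$.*

Feeding the output back as a new starting point does not help, because $F_L$ stays the same. If every variable occurs in at least two constraints, a feasibility-preserving MPNN must return $x^0$. This includes the standard formulations of transportation, assignment, and minimum-cost flow problems.

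**Identifiers and the global node** A network might be tailored to one graph, or be feasible only on most inputs. To cover this, we allow *node-specific* functions, which subsume identifiers and encodings of the sparsity pattern.

We also allow a global node, whose *capacity* $K$ is the sum of its state dimensions over all layers. Some regularity is then needed, since otherwise one real number could encode the instance. A map is *piecewise Lipschitz* if its domain is a countable union of Borel sets, on each of which it is Lipschitz. This covers the usual activations, division, comparisons, and ratio tests.

**Theorem 2.** *Fix an input and an $L$-layer network $f$ with node-specific functions.*

*(a) Suppose $f$ has piecewise Lipschitz functions and a global node of capacity $K$. For almost every choice of the nonzero entries in the rows $C_L$, either $Af\ne b$, or the set*
$$\{v: f_v\neq x_v^0\text{ and $v$ lies in an $L$-tree-like constraint of }C_L\}$$
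*is covered by $K$ balls of radius $2L+1$.*

*(b) Suppose $f$ is measurable and has no global node. Let $i\in C_L$ be $L$-tree-like and $v\in N(i)$. Draw $A_{iv}$ from a density bounded by $p$, such that $\Gamma(A)\le\Gamma$ always holds. Then, for all $\delta>0$ and $\tau\ge0$,*
$$\Pr\big[\,|f_v-x^0_v|\ge\delta\ \text{ and }\ \|Af-b\|_\infty\le\tau\,\big]\le 2p\,\Gamma^L\tau/\delta .$$

*(c) Suppose $f$ has no global node and $Af=b$ for all $c\in[-1,1]^n$. If $i\in C_{2L+1}$ is $(2L+1)$-tree-like, then the outputs on $N(i)$ are the same for all these $c$.*

In (c), both $x^0$ and the network may depend arbitrarily on $(A,b)$. Thus, no preprocessing of the constraints into node features lets these variables react to the costs.

**Optimizing outside the core** We call an input *$\kappa$-regular*, for $\kappa\ge2$, if:

- **(R1)** $\|A\|_\infty\le\kappa$, all nonzero entries satisfy $|A_{iv}|\ge1/\kappa$, and $x^0_v\ge1/\kappa$ for all $v$.
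- **(R2)** $Q\succeq0$, $\|Q\|_\infty\le\kappa$, $\|c\|_\infty\le\kappa$, and $F\subseteq[0,\kappa]^n$.
- **(R3)** $\sum_v|B_r(v)|^2\le\kappa^rn$ for all $r\ge1$.

Graphs of bounded degree satisfy (R3) with a constant $\kappa$.

We replace both global operations in (1). Fix $t\ge1$, and let $Z$ set the coordinates in $V_t$ to zero. Let $S_s$ be the linear map that performs
$$z_v\leftarrow z_v-\frac{A_iz}{|P(i)|\,A_{iv}}\qquad\text{for all $i$ of level $s$ and all } v\in P(i).$$
The *repair map* $R=S_1\cdots S_tZ$ takes the place of $\Pi_A$. The step length is replaced by one that varies slowly over the graph.

To find a direction, we use the method of Frank and Wolfe (1956) with an exponential penalty, in the spirit of Plotkin et al. (1995):
$$\phi(z)=\mathrm{obj}(x^0+z)+\Psi(z),\qquad \Psi(z)=\eta\sum_v e^{-\rho(x^0_v+z_v)}.$$
Below, $\mathrm{clip}$ truncates each coordinate to $[-1,1]$, and $\odot$ is the entrywise product.

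> **Algorithm 1** (parameters $t,\kappa,\eta,\rho,\gamma,T,D$)
>
> 1. Run $t$ rounds of peeling and set $z\leftarrow0$.
> 2. Repeat $T$ times: $z\leftarrow(1-\gamma)z-\gamma\kappa\,R\,\mathrm{clip}\big(R^\top\nabla\phi(z)/\eta\big)$.
> 3. Set $\theta^0_v\leftarrow\max\{\theta\in[0,1]: x^0_v+\theta z_v\ge\min(\eta,x^0_v)\}$.
> 4. Set $\theta_v\leftarrow\min_u\{\theta^0_u+\mathrm{dist}(u,v)/D\}$.
> 5. Return $x^0+R(\theta\odot z)$.

**Theorem 3.** *For all $\kappa$, $t$, and $\varepsilon\in(0,\frac12)$, there is a feasibility-preserving MPNN $f$ of width $O(1)$ and depth $O_{\kappa,t}(\varepsilon^{-5}\log(1/\varepsilon))$ such that*
$$\mathrm{obj}(f)\le\mathrm{opt}_t+\varepsilon n$$
*on every $\kappa$-regular input, of any size.*

Theorems 1 and 3 together answer our question. For a family of $\kappa$-regular inputs, feasibility-preserving MPNNs achieve error $\varepsilon n$ for every $\varepsilon>0$ **if and only if**
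$$\sup\,(\mathrm{opt}_t-\mathrm{opt})/n\to0\quad\text{as } t\to\infty,$$
where the supremum is over the family.

**What the projection adds** The same construction gives a size-independent guarantee for (1). Let $A^+$ denote the pseudoinverse.

**Corollary 4.** *For all $\kappa$ and $\varepsilon>0$, there is an MPNN whose prediction $d$ has the following property. On every $\kappa$-regular input with maximum degree at most $\kappa$ and $\|A^+\|_\infty\le\kappa$, the point $x^0+\Pi_Ad$ is feasible and has objective value at most $\mathrm{opt}+\varepsilon n$.*

For example, take $A=[\,\mathrm{Id}+P_1/4\mid \mathrm{Id}+P_2/4\,]$ with fixed-point-free permutation matrices $P_1,P_2$, and $x^0=\mathbf 1$. Diagonal dominance of $AA^\top$ gives $\|A^+\|_\infty\le10/9$. Minimize the sum of the first $n/2$ variables, so that $\mathrm{opt}=0$. One projection achieves value at most $\varepsilon n$, whereas every feasibility-preserving MPNN remains at value $n/2$.

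### 2.1 Complexity analysis

Applying $R$ takes $t$ layers. Sequentially, it takes time linear in the size of the sparse matrix $A$, since each row is used once. For fixed parameters, Algorithm 1 therefore runs in time linear in the size of $G(I)$. In comparison, Qian and Morris (2025) spend $O(nm^2)$ operations on the null space.

Their generic and SVM benchmarks have a slack variable in every constraint, so $C_1=\emptyset$. There, $R$ with $t=1$ already maps onto all of $\ker A$. These benchmarks thus do not exhibit the obstruction that the projection overcomes.

## 3 Random instances

We now examine typical equality-constrained problems.

- **Q1** At which constraint densities does constant depth suffice without a projection?
- **Q2** Can a global node replace the projection at the other densities?
- **Q3** Does a small numerical tolerance change the answer?

Fix $k\ge3$ and $\alpha\in(0,1)$. Let $H$ have $n$ columns and $\lfloor\alpha n\rfloor$ independent rows. Each row has $k$ uniformly chosen nonzero positions, with independent values uniform on $[-2,-1]\cup[1,2]$. Draw $x^0$ independently and uniformly from $[\frac14,\frac34]^n$, and fix any $c\in[-1,1]^n$. Consider
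$$\min\ \tfrac12\|x\|_2^2+c^\top x\quad\text{such that}\quad Hx=Hx^0,\quad 0\le x\le 1,$$
with solution $x^*$. We bring it into standard form by adding the *box rows* $x_v+\bar x_v=1$.

The core is the 2-core of the hypergraph formed by the rows of $H$. Let
$$\alpha_k=\min_{\xi>0}\frac{\xi}{k(1-e^{-\xi})^{k-1}}.$$
For $\alpha>\alpha_k$, let $\xi$ be the largest point at which this fraction equals $\alpha$. It is known (Molloy, 2005; Pittel and Sorkin, 2016) that, in probability,
$$\frac{|V_\infty|-|C_\infty|}{n}\to\beta=1-(1+\xi)e^{-\xi}-\frac{\xi(1-e^{-\xi})}{k}. \tag{2}$$
Moreover, $\beta$ is positive below the $k$-XORSAT threshold $\alpha_k^*$ and negative above it. Hence, for $\alpha>\alpha^*_k$, the full-row-rank assumption of Qian and Morris (2025) fails. We have $\alpha_3\approx0.818$ and $\alpha_3^*\approx0.918$, while $\alpha_k\to0$ and $\alpha_k^*\to1$ as $k\to\infty$.

**Theorem 5.**

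*(a) Let $\alpha<\alpha_k$. For every $\varepsilon>0$, there is one feasibility-preserving MPNN $f$ with*
$$\limsup_{n\to\infty}\ \mathbb E[\mathrm{obj}(f)-\mathrm{opt}]/n\le\varepsilon.$$

*Now let $\alpha_k<\alpha<\alpha_k^*$. There are $\delta>0$ and $\Lambda>1$ such that the following holds for every sequence of $L_n$-layer networks. Their functions may be node-specific and depend on $c$ and the sparsity pattern.*

*(b) Suppose the functions are piecewise Lipschitz, the global node has capacity $K_n$, and $(K_n+1)\Lambda^{L_n}=o(n)$. With probability $1-o(1)$, the output is infeasible or satisfies $\mathrm{obj}(f)\ge\mathrm{opt}+\delta n$.*

*(c) Suppose the functions are measurable, there is no global node, and $\Lambda^{L_n}=o(\min\{n,1/\tau_n\})$. With probability $1-o(1)$, we have $\|Af-b\|_\infty>\tau_n$ or $\|f-x^*\|_2^2\ge\delta n$.*

The three parts answer Q1 to Q3. Above $\alpha_k$, even a global node of capacity $n^{0.99}$ leaves the required depth at $\Omega(\log n)$. Without a global node, so does any polynomially small tolerance.

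## 4 Conclusion

On sparse, well-scaled LCQPs, message passing can feasibly optimize exactly the part of the problem that peeling reaches. This yields a linear-time replacement for the projection when peeling succeeds, a separation when it fails, and a sharp threshold on random instances.

Our results concern expressivity, not training, and the constants in Theorem 3 grow exponentially in $t$. We have not shown that a bounded number of projections suffices above $\alpha_k$, where Corollary 4 need not apply. The optimal dependence on $\varepsilon$ also remains open.

## A Appendix: omitted proofs

### A.1 Feasible MPNNs cannot move the core

The first lemma certifies that an error in a surviving constraint cannot be repaired nearby.

**Lemma 6.** *If $i\in C_L$ is $L$-tree-like, there is $y\in\mathbb R^m$, supported on $N(W_L(i))$, with*
$$y_i=1,\qquad (A^\top y)_u=0\ \text{ for all }u\in W_L(i),\qquad \|y\|_1\le\Gamma(A)^L.$$

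*Proof.* Write $W=W_L(i)$ and root the tree on $W\cup N(W)$ at $i$. Shortest paths from $N(i)$ to $u\in W$ stay in this tree. Hence, the tree path from $i$ to $u$ contains at most $L$ variables.

We select constraints in generations, with generation $s$ contained in $C_{L-s}$. Generation $0$ is $\{i\}$, with $y_i=1$. Let $j$ belong to generation $s$ and let $u\in W$ be a child of $j$. The path to $u$ contains $s+1$ variables, so $s<L$. Since $j\in C_{L-s}$, the variable $u$ lies in another constraint $j'\in C_{L-s-1}$, necessarily a child of $u$. Select one such $j'$ and set
$$y_{j'}=-y_jA_{ju}/A_{j'u}.$$
All unselected entries of $y$ are zero.

Each $u\in W$ lies either in no selected constraint or in exactly two, whose contributions cancel. The $\ell_1$-mass grows by a factor of at most $\Gamma(A)-1$ per generation. Thus, $\|y\|_1\le\sum_{s=0}^L(\Gamma(A)-1)^s\le\Gamma(A)^L$. ∎

**Lemma 7.** *Let $f$ have $L$ layers, node-specific functions, and no global node. Let $i\in C_L$ be $L$-tree-like. Suppose $A$ and $A'$ have the same pattern and differ only at $(i,v)$. The corresponding displacements $d=f-x^0$ and $d'=f'-x^0$ satisfy*
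$$|A'_{iv}-A_{iv}|\,|d_v|\le\Gamma(A')^L\big(\|Ad\|_\infty+\|A'd'\|_\infty\big).$$

*Proof.* We have
$$A'd'-Ad=A'(d'-d)+(A'_{iv}-A_{iv})\,d_v\,e_i .$$
Take the inner product with the vector $y$ of Lemma 6 for $A'$. The first term on the right vanishes, since $d'-d$ is supported on $W_L(i)$. ∎

*Proof of Theorem 1.* Every finite graph has finite covers of arbitrarily large girth. Take a cover of $G(I)$ with girth greater than $4L+1$, and pull back all features and edge labels. This is an input on which every constraint is $L$-tree-like.

By induction on layers and on peeling rounds, the output of $f$ and the sets $C_s$ on the cover are the pullbacks of the original ones. Apply Lemma 7 on the cover, with $A'$ obtained by changing the sign of one lift of $A_{iv}$. Neither operation changes $\Gamma$, so $2|A_{iv}||d_v|\le2\tau\Gamma(A)^L$. ∎

The proof uses the guarantee only on covers with at most one sign changed. If $Q$ is diagonally dominant with nonnegative diagonal, as for LPs, these instances are convex. If $f$ is continuous and $A$ has full row rank, a guarantee on full-row-rank inputs suffices. Indeed, a matching saturating the rows lifts to the cover, so full-rank matrices are dense in the cover's pattern.

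*Proof of Theorem 2.* **(a)** Let $g(A)\in\mathbb R^K$ list all states of the global node. Once these states are prescribed, the network is local. Hence,
$$d_v(A)=\Phi_v\big(A^{[v]},g(A)\big),$$
where $A^{[v]}$ consists of the rows $i$ with $v\in W_L(i)$. The maps $g$ and $\Phi_v$ are piecewise Lipschitz, since this class is closed under composition.

Choose one piece for each of these maps, and extend each restriction to a Lipschitz map on the whole space. There are countably many choices, and at every $A$ one of them reproduces the output. It therefore suffices to treat Lipschitz $g$ and $\Phi_v$.

By Rademacher's theorem, $g$ and $d$ are differentiable almost everywhere. By Lebesgue's density theorem, the derivative of $A\mapsto Ad(A)$ vanishes almost everywhere on its zero set. Fix such a point $A$.

Call a constraint *active* if it is $L$-tree-like, lies in $C_L$, and contains a variable with $d_v\ne0$. Suppose $i_0,\dots,i_K$ are active and the sets $N(W_L(i_a))$ are pairwise disjoint. Choose $v_a\in N(i_a)$ with $d_{v_a}\ne0$. Since $g$ has only $K$ coordinates, its derivative vanishes in some nonzero direction
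$$E=\sum_{a=0}^K\sigma_a\,e_{i_a}e_{v_a}^\top .$$
Let $\dot d$ be the derivative of $d$ in this direction. For $u\notin\bigcup_aW_L(i_a)$,
$$|d_u(A+hE)-d_u(A)|=O\big(\|g(A+hE)-g(A)\|\big)=o(h).$$
So $\dot d$ is supported on $\bigcup_aW_L(i_a)$. Moreover, $Ed+A\dot d=0$.

Let $y$ be the vector of Lemma 6 for $i_a$. By disjointness, $A^\top y$ vanishes on the entire union, and $y_{i_{a'}}=0$ for $a'\neq a$. Therefore,
$$0=y^\top(Ed+A\dot d)=\sigma_ad_{v_a}.$$
This holds for every $a$, contradicting $E\neq0$.

Thus, a maximal family of active constraints with disjoint sets $N(W_L(i))$ has at most $K$ members. For every active $j$, the set $N(W_L(j))$ meets $N(W_L(i))$ for some member $i$. Then $N(i)$ and $N(j)$ are within distance $2L-1$. Hence, $N(j)$ lies within distance $2L+1$ of any fixed variable of $i$.

**(b)** By Lemma 7, any two values of $A_{iv}$ for which the event occurs differ by at most $2\Gamma^L\tau/\delta$.

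**(c)** Change one cost $c_u$. The output changes by a vector $z\in\ker A$ supported on $B_L(u)$. Suppose $z_v\neq0$ for some $v\in N(i)$. Then $z$ is supported on $B_{2L}(v)\subseteq W_{2L+1}(i)$.

Obtain $A'$ by changing the sign of $A_{iv}$, and apply Lemma 6 to $A'$ with $2L+1$ in place of $L$. This gives $0=y^\top A'z=-2A_{iv}z_v$, a contradiction. Changing the costs one at a time proves the claim. ∎

### A.2 Feasible MPNNs can optimize outside the core

Let $M=(1+\kappa^2)^t$ and $S=S_1\cdots S_t$.

**Lemma 8.** *Suppose the rows of level at most $t$ satisfy the bounds in (R1).*

1. *If $A_iw=0$ for all $i\in C_t$, then $ASw=0$, the vectors $Sw$ and $w$ agree on $V_t$, and $\|Sw-w\|_\infty\le M\|Aw\|_\infty$.*
2. *$R$ is a linear projection onto $\{z\in\ker A: z=0\text{ on }V_t\}$. Moreover, $\|R\|_\infty\le M$, and $R_{vu}=0$ whenever $\mathrm{dist}(u,v)>t$.*

*Proof.* A pivot of level $s$ lies in exactly one constraint of $C_{s-1}$. Hence, $S_s$ zeroes the residuals of level $s$, and changes neither the residuals in $C_s$ nor the coordinates in $V_t$. Downward induction on $s$ gives $ASw=0$.

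If the current vector is at $\ell_\infty$-distance $e$ from $w$, the next one is at distance at most $e+\kappa(\|Aw\|_\infty+\kappa e)$. Iterating proves the bound in part 1.

Part 1 shows that $R$ maps into the stated space and fixes it pointwise. Finally, each $S_s$ has norm at most $1+\kappa^2$ and couples only variables within distance one. ∎

*Proof of Theorem 3.* To obtain feasibility on all inputs, we make two changes that have no effect on regular inputs. We never peel a constraint whose row, or one of whose variables, violates (R1). We also add every variable with $x^0_v<1/\kappa$ to $V_t$. The proof of Lemma 8 is unaffected.

Implicit constants depend only on $\kappa$ and $t$. For $\eta\le1/(2\kappa)$, set
$$D=\Big\lceil\frac{t\kappa M^2}{\eta}\Big\rceil,\quad \rho=\frac1\eta\log\frac{\kappa^D}{\eta^3},\quad \gamma=\frac{\eta}{(2\kappa M\rho)^2},\quad T=\Big\lceil\frac2\gamma\log\frac1\eta\Big\rceil .$$
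Then $\rho=O(\eta^{-2})$ and $T=O(\eta^{-5}\log(1/\eta))$.

**Implementation.** In each peeling round, variables count their surviving constraints, and constraints count their variables with count one. After $O(t)$ layers, every constraint knows its level and $|P(i)|$. Every variable knows whether it is a pivot, of which level, and whether it lies in $V_t$.

Multiplication by $Q$, $S_s$, or $S_s^\top$ then takes one layer with sum aggregation. Line 4 takes $D$ layers with minimum aggregation, since terms at distance greater than $D$ exceed one. Each node stores $O(1)$ numbers, and the depth is $O(T+D)$.

**Feasibility.** All iterates lie in the convex set $R[-\kappa,\kappa]^n$. Hence, $Rz=z$ and $\|z\|_\infty\le\kappa M$. By Lemma 8, the output satisfies $Af=b$ and equals $x^0$ on $V_t$.

The function $\theta$ is $1/D$-Lipschitz, so
$$\big|(R(\theta\odot z))_v-\theta_vz_v\big|=\Big|\sum_uR_{vu}(\theta_u-\theta_v)z_u\Big|\le\frac{t\kappa M^2}{D}\le\eta. \tag{3}$$
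For $v\notin V_t$, we have $x^0_v\ge\eta$ and $0\le\theta_v\le\theta^0_v$, so $x^0_v+\theta_vz_v\ge\eta$. Thus, $f\ge0$.

**Line 2.** Now let the input be regular. Let $x^0+z^\circ$ minimize the objective over $F_t$. Then $Rz^\circ=z^\circ$, $\|z^\circ\|_\infty\le\kappa$, and $\Psi(z^\circ)\le\eta n$. Put $h=\phi(z)-\phi(z^\circ)$. Since $|\mathrm{obj}|=O(n)$ at all points involved, $\Psi(z)\le h+O(n)$.

Write $\zeta=R^\top\nabla\phi(z)$ and $q=-\kappa\,\mathrm{clip}(\zeta/\eta)$. The step is $\Delta=\gamma(Rq-z)$, and
$$\zeta^\top q\le-\kappa\|\zeta\|_1+\kappa\eta n\le\zeta^\top z^\circ+\kappa\eta n .$$
Convexity of $\phi$ therefore gives $\nabla\phi(z)^\top\Delta\le-\gamma h+\gamma\kappa\eta n$.

Next, $\|\Delta\|_\infty\le2\kappa M\gamma\le1/\rho$. Since $e^a\le1+a+a^2$ for $|a|\le1$,
$$\phi(z+\Delta)-\phi(z)-\nabla\phi(z)^\top\Delta\le\|\Delta\|_\infty^2\big(\kappa n/2+\rho^2\Psi(z)\big)\le\gamma\eta\,(h+O(n)).$$
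Consequently, the new value of $h$ is at most
$$\big(1-\gamma(1-\eta)\big)h+O(\gamma\eta n).$$
Initially, $h\le O(n)$. After $T$ steps, $h\le O(\eta n)$, and thus
$$\mathrm{obj}(x^0+z)\le\mathrm{opt}_t+O(\eta n),\qquad\Psi(z)=O(n). \tag{4}$$

**Lines 3 to 5.** Let $U=\{v:x^0_v+z_v<-\eta\}$. Each member contributes at least $\eta e^{\rho\eta}$ to $\Psi$, so $|U|=O(\eta^2\kappa^{-D}n)$. By the Cauchy–Schwarz inequality and (R3),
$$|B_D(U)|\le\sqrt{|U|\,\kappa^Dn}=O(\eta n).$$
For $u\notin U$, we have
$$\theta^0_u\ge\frac{x^0_u-\eta}{x^0_u+\eta}\ge1-2\kappa\eta.$$
Hence, $\theta_v\ge1-2\kappa\eta$ outside $B_D(U)$. Together with (3), this gives $\|f-x^0-z\|_1=O(\eta n)$.

The gradient of the objective has $\ell_\infty$-norm $O(1)$ on the segment between these points. So (4) yields $\mathrm{obj}(f)\le\mathrm{opt}_t+O(\eta n)$. Choose $\eta$ to be a small constant multiple of $\varepsilon$. ∎

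*Proof of Corollary 4.* Let $\eta\in(0,1)$ and $\tau=\eta/\kappa^2$. Keep the objective and replace the constraints by
$$Ax+s=b+\tau\mathbf 1,\qquad -Ax+s'=-b+\tau\mathbf 1,\qquad x+\bar x=(\kappa+1)\mathbf 1,$$
with all variables nonnegative. Starting from $x=x^0$, this input has $O(n)$ variables and bounded degree. It is $\kappa'$-regular for some $\kappa'$ depending only on $\kappa$ and $\eta$. Every row has a slack variable, so $C_1=\emptyset$.

An MPNN on $G(I)$ can simulate one on the new graph by storing each new node at the constraint or variable it comes from. Theorem 3 with $t=1$ thus provides $x\in[0,\kappa+1]^n$ with $\|Ax-b\|_\infty\le\tau$ and $\mathrm{obj}(x)\le\mathrm{opt}+\eta n$.

Predict $d=(1-\eta)(x-x^0)$. Every coordinate of $x^0+d$ is at least $\eta/\kappa$, while
$$\|d-\Pi_Ad\|_\infty=\|A^+Ad\|_\infty\le\kappa\tau=\eta/\kappa.$$
So $x^0+\Pi_Ad$ is feasible and lies within $\ell_\infty$-distance $O_\kappa(\eta)$ of $x$. Choosing $\eta$ small completes the proof. ∎

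### A.3 The transition on random instances

We first record that, for some $\Lambda_0=\Lambda_0(k)$ and all $r\ge1$,
$$\mathbb E|B_r(v)|^2\le\Lambda_0^r,\qquad \mathbb E\,\#\{i: i\text{ is not $r$-tree-like}\}\le\Lambda_0^r. \tag{5}$$
Indeed, any $e$ given incidences occur in $H$ with probability at most $(k/n)^e$. Two members of $B_r(v)$ are witnessed by a tree through $v$ with at most three leaves and $O(r)$ edges. A constraint that is not $r$-tree-like is witnessed by a path attached to a cycle, again with $O(r)$ edges. In both cases, there are $r^{O(1)}$ shapes, each with at most $k^{O(r)}$ expected copies. Box rows only add pendant paths.

**Lemma 9.** *If $\alpha<\alpha_k$, then $\lim_{t\to\infty}\limsup_{n\to\infty}\mathbb E[\mathrm{opt}_t-\mathrm{opt}]/n=0$.*

*Proof.* We first study peeling on the local limit, and then scale $x^*-x^0$ down to zero near $V_t$.

**The limit tree.** The pattern of $H$ converges locally to a tree in which every variable has $\mathrm{Poisson}(k\alpha)$ child constraints, each with $k-1$ child variables. The box rows disappear in the first peeling round and delay all other levels by one.

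Call every variable *$0$-deep*. Call it *$(s+1)$-deep* if it has a child constraint all of whose children are $s$-deep. The probability $p_s$ of being $s$-deep satisfies
$$p_0=1,\qquad p_{s+1}=1-\exp(-k\alpha p_s^{k-1}).$$
For $\alpha<\alpha_k$, this recursion has no positive fixed point, so $p_s\downarrow0$. By induction, all children of a constraint in $C_{s+1}$ are $s$-deep. In particular, almost surely every variable lies outside $V_t$ for large $t$.

Choose $s$ with $k\alpha(k-1)p_s<1$, and put $t_0=s+1$. Consider a descending path through $\ell$ constraints of $C_{t_0}$. Since $k\geq3$, each of them has an $s$-deep child off the path. The subtrees of these children are independent. The expected number of such paths from a given variable is therefore at most $(k\alpha(k-1)p_s)^\ell$, which tends to zero. Hence, almost surely all components formed by $C_{t_0}$ are finite.

Define $\mathrm{dist}'$ by giving length zero to constraints in $C_{t_0}$ and length one to all others. In the limit tree, all $\mathrm{dist}'$-balls are finite. Given $D$ and $\eta>0$, choose $r$ and then $t\ge t_0$ such that, with probability at least $1-\eta$, the $\mathrm{dist}'$-ball of radius $D$ around $v$ lies in $B_r(v)$, and $B_r(v)$ avoids $V_t$. This event depends on a bounded neighborhood of $v$. By local convergence,
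$$\mathbb E\,\#\{v:\mathrm{dist}'(v,V_t)<D\}=O(\eta n)\qquad\text{for large }n. \tag{6}$$

**Scaling the optimum.** Let $z=x^*-x^0$, including slack coordinates, and set
$$\theta_v=\min\{1,\mathrm{dist}'(v,V_t)/D\},\qquad w=\theta\odot z.$$
The function $\theta$ is constant on each constraint of $C_{t_0}$, so $A_iw=0$ there. For all other rows, $|A_iw|\le2k/D$.

Lemma 8, with $t_0$ rounds and $\kappa=2k$, gives $w'\in\ker A$ with $\|w'-w\|_\infty\le2kM/D$. It agrees with $w$ on $V_{t_0}\supseteq V_t$, and hence vanishes on $V_t$. The constant $M$ depends on $t_0$ but not on $t$. We may therefore fix $D\ge 8kM/\eta$ before choosing $t$.

Every coordinate of $x^0+(1-\eta)w$ is at least $\eta/4$. Thus, $x=x^0+(1-\eta)w'$ belongs to $F_t$. By (6), $\mathbb E\|x-x^*\|_1=O(\eta n)$. The objective is $2$-Lipschitz in $\ell_1$ on $F$, and $\mathrm{opt}_t$ is nonincreasing in $t$. The lemma follows. ∎

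**Lemma 10.** *If $\alpha_k<\alpha<\alpha_k^*$, there is $\delta_0>0$ such that $\|(x^*-x^0)_{V_\infty}\|_2^2\ge\delta_0n$ with probability $1-o(1)$.*

*Proof.* Let $H_\infty$ be the submatrix with rows $C_\infty$ and columns $V_\infty$. By (2), we may condition on a matrix $H$ with $\dim\ker H_\infty\ge\beta n/2$. For $\delta_0<1$, we bound the volume of the set of $x^0$ violating the claim.

Choose one pivot for every peeled row of $H$. Change coordinates by replacing that pivot's value with the row's right-hand side $H_ix^0\in[-2k,2k]$. Ordered by level, the pivot submatrix is triangular, with diagonal entries of modulus at least one. So this change does not decrease volume.

Next, decompose $x^0_{V_\infty}=p+q$ orthogonally, with $q\in\ker H_\infty$. The vector $p$ and the peeled right-hand sides determine $Hx^0$, and hence $x^*$. Given them, a violation confines $q$ to a ball of radius $\sqrt{\delta_0n}$. Furthermore, $\|p\|_2\le\sqrt n$, and all remaining coordinates lie in $[0,1]$.

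In any dimension, a ball of radius $\sqrt n$ has volume at most $e^{\pi n}\int e^{-\pi\|x\|^2}dx=e^{\pi n}$. Since $x^0$ has density $2^n$, Fubini's theorem bounds the probability of a violation by
$$2^n\,(4k)^n\,e^{2\pi n}\,\delta_0^{\beta n/4}.$$
This tends to zero for small $\delta_0$. ∎

*Proof of Theorem 5.* **(a)** For $\kappa\ge2k$, conditions (R1) and (R2) always hold. By (5) and Markov's inequality, (R3) fails with probability at most $\sum_{r\ge1}(\Lambda_0/\kappa)^r$. Every feasible point has objective gap at most $2n$. So, for large $\kappa$, irregular inputs contribute at most $\varepsilon n/3$ to the expected gap.

By Lemma 9, choose $t$ with $\limsup_n\mathbb E[\mathrm{opt}_t-\mathrm{opt}]/n\le\varepsilon/3$. The standard form has $2n$ variables, so Theorem 3 with accuracy $\varepsilon/6$ completes the proof.

**(b) and (c)** Let $\Lambda=\max\{\Lambda_0^3,2k+1\}$. Let $\mathcal E$ be the event that $f$ is feasible in (b), or that $\|Af-b\|_\infty\le\tau_n$ in (c). Let $X$ count the variables $v\in V_\infty$ with $|f_v-x^0_v|\ge\sqrt{\delta_0}/4$. By (5), variables of constraints that are not $L_n$-tree-like contribute $o(n)$ to $\mathbb EX$.

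In (b), condition on the pattern, $x^0$, and the rows outside $C_{L_n}$. The remaining coefficients have a density. By Theorem 2(a), almost surely on $\mathcal E$, the other variables counted by $X$ lie in $K_n$ balls of radius $2L_n+1$. Their number is at most
$$\Big(K_n\sum_v|B_{2L_n+1}(v)|^2\Big)^{1/2},$$
whose expectation is $o(n)$ by (5).

In (c), we have $\Gamma(A)\le2k+1$. By Theorem 2(b), these variables contribute $O(n\Lambda^{L_n}\tau_n)=o(n)$ to $\mathbb E[X\mathbf 1_{\mathcal E}]$.

In both cases, $X\mathbf 1_{\mathcal E}=o(n)$ in probability. Remove the variables counted by $X$ from $V_\infty$. Since $|x^*_v-x^0_v|\le1$, Lemma 10 and the triangle inequality show that, outside an event of probability $o(1)$, the event $\mathcal E$ implies
$$\|(f-x^*)_{V_\infty}\|_2\ge\sqrt{\delta_0n-o(n)}-\tfrac14\sqrt{\delta_0n}\ge\tfrac12\sqrt{\delta_0n}.$$
This proves (c). If $f$ is feasible, strong convexity in the original variables gives $\mathrm{obj}(f)-\mathrm{opt}\ge\delta_0n/8$, which proves (b). Both parts hold with $\delta=\delta_0/8$. ∎
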